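\documentclass[10pt,aps,pre,notitlepage,onecolumn,amsmath,amssymb]{revtex4-1}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Coordination games on uncorrelated random networks:\\ When imitation sustains cooperation at vanishing incentives, and what it selects}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study a coordination game under asynchronous imitation, starting from random actions, on large uncorrelated random networks whose degrees are unbounded, at least two, and of finite mean.
We find a necessary and sufficient condition on the degree distribution $P(k)$ for cooperation to persist, in the infinite size limit, at every value of the incentive $\alpha$.
Contrary to the heterogeneous mean field prediction, a divergent second moment is not sufficient: The borderline lies at $P(k)\sim\bar k/(k^3\log\log k)$, where $\bar k$ is the mean degree.
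On scale-free networks with exponent $2<\gamma<3$ we identify the state that proportional imitation selects as $\alpha\to0$.
Up to a vanishing relative error, the cooperators are the neighbors of the players whose degree exceeds an explicit value.
Their density is asymptotic to an explicit constant times $\alpha^{(\gamma-2)/[(\gamma-1)(3-\gamma)]}$, whatever the initial density in $(0,1)$.
This exceeds the cooperation of every Nash equilibrium by a diverging factor. Almost all cooperators play a strictly dominated action, and welfare is negative.
For $\gamma=3$ and small $\alpha$, Nash equilibria have a vanishing fraction of cooperators, yet imitation sustains a positive density, whose exponential dependence on $1/\alpha$ we compute.
All results are proved for the stochastic process on a static network, with no mean field approximation.
\vspace{0.5cm}\\
{\em List of abbreviations used}: PI (proportional imitation), BR (best response), HMF (heterogeneous mean field)
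\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many actions pay only if enough of one's contacts take them too. On a network, games of this kind have many equilibria, and a standard way to choose among them is to let the players revise their actions and see where the population goes.
Cimini \cite{cimini} followed this route for the network games of Galeotti {\em et al.}\ \cite{galeotti}, using proportional imitation (PI) \cite{helbing,schlag} and best response (BR).
The most striking prediction of that work comes from heterogeneous mean field (HMF) theory \cite{psv} and concerns the coordination game.
Imitation should lead to full cooperation once the incentive exceeds a threshold inversely proportional to the second moment of the degree distribution, so that the threshold vanishes when this moment diverges.
Simulations on scale-free networks \cite{ccs} support the vanishing of the threshold. However, they end in states of partial cooperation that are not Nash equilibria and that the theory does not describe.
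Two questions thus remain. On which networks does cooperation survive arbitrarily small incentives? And which state does imitation then select?
We answer the first for uncorrelated networks with finite mean degree, and the second for scale-free ones with exponent between $2$ and $3$.

Our work draws on several lines of research.
Cooperation is known to be largest in the Nash equilibrium given by a $k$-core of the network \cite{gagnon}.
The theories of cores \cite{dgm,janson} and of bootstrap percolation \cite{bpp,baxter,amini} therefore supply the tools for BR, and our results on BR, which serve as a benchmark, stay close to them. See \cite{dallasta,chellig} for BR in related games on random graphs.
Imitation is harder, because a player responds to her neighbors' payoffs, and thus to actions two steps away, and because actions keep fluctuating.
The idea that an imitated hub is stabilized by its own imitators comes from simulations of social dilemmas \cite{santos,gomez}.
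Long-lived hubs also drive the rigorous theory of the contact process \cite{berger,chatterjee}, where they overturn the HMF threshold, and where the density exponents \cite{mvy} and the condition for a vanishing threshold \cite{huang,bnns} are known.
We borrow from that theory the comparison between the lifetime of a hub and the time needed to reactivate it.
The outcome is different here, since one cooperating neighbor is never enough to make a player worth imitating.
Two-step recursions, and exponents involving $(\gamma-2)^2$, also occur in extended-range percolation \cite{cirigliano}.
Finally, dominated strategies disappear under the replicator dynamics \cite{samuelson}, but can survive local imitation on a ring \cite{eshel} and some well-mixed imitation protocols \cite{mertikopoulos}.
We are not aware of an earlier determination, rigorous or heuristic, of the condition or the exponents for imitation given below.

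We now describe the model and summarize the results.

\subsection{Framework}

\subsubsection{Game}

There are $n$ players on a simple undirected graph $\mathcal G_n$. Player $i$ has degree $k_i$ and either cooperates ($x_i=1$) or defects ($x_i=0$). If $m_i$ of her neighbors cooperate, her payoff is \cite{galeotti,cimini}
\begin{equation}
\pi_i=(\alpha m_i-c)\,x_i,\qquad 0<\alpha<c .
\end{equation}
We keep $c$ fixed and put
\begin{equation}
\theta=c/\alpha>1,\qquad r=\lceil\theta\rceil\ge2 .
\end{equation}
A cooperator has a negative payoff if $m_i\le r-1$, and a nonnegative one if $m_i\ge r$.
The $r$-\emph{core} of a graph is its largest induced subgraph with minimum degree at least $r$. The cooperators of any pure Nash equilibrium lie in the $r$-core of $\mathcal G_n$.

\subsubsection{Dynamics}

Initially the players cooperate independently with a fixed probability $\rho_0\in(0,1)$. They then revise asynchronously, in continuous time and without mistakes.

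\paragraph{Imitation.}
Player $i$ copies each neighbor $j$ at rate $f\big((\pi_j-\pi_i)/c\big)/k_i$. Her switching rates are therefore
\begin{equation}\label{eq.rates}
0\to1:\quad \frac1{k_i}\sum_{j\sim i}x_j\,f\Big(\frac{m_j}{\theta}-1\Big),
\qquad\qquad
1\to0:\quad \Big(1-\frac{m_i}{k_i}\Big)f\Big(1-\frac{m_i}{\theta}\Big).
\end{equation}
PI is the case $f(u)=\max(u,0)$. The normalization constant used in \cite{cimini} only sets the unit of time.
More generally, an \emph{imitation rule} is any fixed nondecreasing real function $f$ with $f=0$ on $(-\infty,0]$, $f(1)=1$, and $f(u)\ge u$ on $[0,1]$. This includes copying every better-off neighbor at the same rate.

\paragraph{Best response.}
At rate one, player $i$ sets $x_i=1$ if $m_i>\theta$ and $x_i=0$ if $m_i<\theta$. She keeps her action in case of a tie.

\subsubsection{Analytical setting}

Throughout the paper, the degree distribution $P$ has finite mean $\bar k$, unbounded support, and smallest degree $d\ge2$. Remark 2 covers players of degree one.
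Let $D$ have law $P$, and let $Z\ge1$ be the number of further links of a player reached along a link:
\begin{equation}
\Prob(Z=k-1)=kP(k)/\bar k,\qquad T(x)=\Prob(Z\ge x).
\end{equation}
Let $\mathcal T$ be the random tree whose root has $D$ children, while every other vertex has an independent copy of $Z$ as its number of children.

We assume that the networks are \emph{uncorrelated} in the following sense. For every $L$, the ball of radius $L$ around a uniformly chosen player $o$ converges in law to the corresponding ball of $\mathcal T$, and $\E k_o\to\bar k$.
This holds for the configuration model with loops and multiple links erased, with or without a cutoff $k_{max}=\sqrt n$ \cite{hofstad}.
We couple $\mathcal G_n$ and $\mathcal T$ so that, for each $L$, the two balls and their initial actions agree with probability tending to one.

Let $\mathcal C(t)$ be the set of cooperators, let $\rho_n(t)=\E|\mathcal C(t)|/n$, and define
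\begin{equation}
\rho^-(\alpha)=\liminf_{t\to\infty}\liminf_{n\to\infty}\rho_n(t),\qquad
\rho^+(\alpha)=\limsup_{t\to\infty}\limsup_{n\to\infty}\rho_n(t).
\end{equation}
We say that \emph{the threshold vanishes} if $\rho^-(\alpha)>0$ for all $\alpha\in(0,c)$.
Let $\mathcal S$ be a set of players, determined by $\mathcal G_n$ and $\alpha$, with $\E|\mathcal S|/n\to\mu(\alpha)>0$. We say that a dynamics \emph{selects} $\mathcal S$ if
\begin{equation}\label{eq.select}
\lim_{t_0\to\infty}\ \limsup_{n\to\infty}\ \sup_{t\ge t_0}\ \frac{\E|\mathcal C(t)\,\triangle\,\mathcal S|}{n}=o\big(\mu(\alpha)\big)\qquad\text{as }\alpha\to0 .
\end{equation}
This implies $\rho^\pm\sim\mu$, where $\sim$ means that the ratio tends to one. Because of the supremum over $t$, it also covers the case where $t\to\infty$ is taken before $n\to\infty$.

Finally, for $a,b\in[0,1]$ and integer $R$ we write
\begin{equation}\label{eq.H}
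u_a(k)=1-(1-a)^k,\qquad g(a)=\E\,u_a(Z),\qquad Q_R(k,b)=\Prob\big(\Bin(k,b)\ge R\big),\qquad
H_R(a)=\E\big[u_a(Z)\,Q_R(Z,g(a))\big].
\end{equation}

\subsection{Our contribution}

In this setting we prove that, for every imitation rule and every $\rho_0\in(0,1)$, the threshold vanishes if and only if
\begin{equation}\label{eq.I}
\text{for every $R\ge1$ there is $a\in(0,1]$ with } H_R(a)\ge a .
\end{equation}
The condition describes how a hub that has lapsed into defection is won back. It needs one successful neighbor to copy, which gives the factor $u_a$. It also needs many neighbors who can copy \emph{other} successful hubs, which gives the factor $Q_R$.
Condition (\ref{eq.I}) is strictly stronger than a divergent second moment, and strictly weaker than the corresponding condition for BR.

For $P(k)\sim Ak^{-\gamma}$, we obtain the following long-run densities as $\alpha\to0$, with explicit constants:
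\begin{center}
\begin{tabular}{c|c|c}
 & PI & \ BR, and the largest Nash equilibrium\ \\ \hline
$2<\gamma<3$\ \ & \ \ $\sim\mathrm{const}\cdot\alpha^{(\gamma-2)/[(\gamma-1)(3-\gamma)]}$\ \ & $\sim\mathrm{const}\cdot\alpha^{(\gamma-1)/(3-\gamma)}$\\
$\gamma=3$ & $\exp[-(\mathrm{const}+o(1))/\alpha]$ & $0$\\
$\gamma>3$ & $0$ & $0$
\end{tabular}
\end{center}
For $2<\gamma<3$ we also determine who cooperates. BR selects the players above a certain degree. PI selects the \emph{neighbors} of the players above another, much smaller, degree.

Section \ref{sec:tools} establishes the upper and lower bounds on which everything rests. Section \ref{sec:general} derives the conditions for a vanishing threshold, and Section \ref{sec:sf} treats scale-free networks.
Section \ref{sec:welfare} computes welfare, Section \ref{sec:simu} compares the results with HMF and with published simulations, and Section \ref{sec:end} concludes.

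\section{Decay and regeneration of cooperation}\label{sec:tools}

We construct imitation from independent Poisson processes of marks $(t,h)$, where $t$ is a time and $h$ a height.
\begin{itemize}
\item The \emph{up marks of $i$ from a neighbor $j$} have intensity $1/k_i$ on $[0,\infty)^2$. Such a mark sets $x_i=1$ if $x_j=1$ and $h<f(m_j/\theta-1)$.
\item The \emph{down marks of $i$} have intensity $1$ on $[0,\infty)\times[0,1]$. Such a mark sets $x_i=0$ if $h<(1-m_i/k_i)f(1-m_i/\theta)$.
\end{itemize}
This gives the rates (\ref{eq.rates}). The construction is monotone: Two profiles $x\le x'$ driven by the same marks stay ordered. We use the same marks on $\mathcal G_n$ and $\mathcal T$ where the two agree.

The function $g$ is increasing and concave, with $g(a)\ge a$. Summation by parts gives $g(a)=a\sum_{k\ge1}T(k)(1-a)^{k-1}$. Hence, as $a\to0$,
\begin{equation}\label{eq.g}
\begin{aligned}
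g(a)&=O\big(a\log(1/a)\big)&&\text{if }T(k)=O(1/k),\\
g(a)&\sim Ba\log(1/a)&&\text{if }T(k)\sim B/k,\\
g(a)&\sim B\,\Gamma(1-\beta)\,a^\beta&&\text{if }T(k)\sim Bk^{-\beta},\ 0<\beta<1.
\end{aligned}
\end{equation}

\medskip

{\bf Lemma 1.}
Let $X$ be a nonnegative integer random variable, and let $0<\nu\le2$ and $R\ge3$.
If $\Prob(X\ge k)\le Ck^{-\nu}$ for all $k\ge1$, then $\E Q_R(X,w)\le C\,[w/(R-2)]^\nu$.
If $\Prob(X\ge k)\sim Bk^{-\nu}$, then $\E Q_R(X,w)\sim B(w/R)^\nu$ as $R\to\infty$, uniformly in $w\in(0,1]$.

\medskip

{\em Proof.}
Let $N\ge R$ be the index of the $R$-th success in Bernoulli trials of parameter $w$, independent of $X$. Then $\E Q_R(X,w)=\Prob(X\ge N)$.
We have $\E N=R/w$ and $\E[1/((N-1)(N-2))]=w^2/((R-1)(R-2))$. Jensen's inequality thus gives $(w/R)^\nu\le\E N^{-\nu}\le[w/(R-2)]^\nu$, and both claims follow. $\blacksquare$

\subsection{Frozen cooperators}

Let $S$ be the $r$-core of the subgraph of $\mathcal G_n$ induced by the initial cooperators. Its members cooperate forever under both dynamics.
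Call a vertex of $\mathcal T$ \emph{frozen} if it is the top of an infinite subtree of initial cooperators in which every vertex has $2r$ children.

\medskip

{\bf Lemma 2.}
For every $L$, with probability tending to one as $n\to\infty$, all frozen vertices within distance $L$ of $o$ belong to $S$.
If $\sup_kkT(k)=\infty$, then the root and any other vertex are frozen with positive probability.

\medskip

{\em Proof.}
Let $U_0$ be the set of initial cooperators in $\mathcal G_n$, and let $U_{\ell+1}$ consist of the members of $U_\ell$ with at least $2r$ neighbors in $U_\ell$.
By local convergence $\E|U_\ell|/n$ has a limit $p_\ell$, and $p_\ell-p_{\ell+1}\to0$.
With probability tending to one, all frozen vertices within distance $L$ of $o$ lie in $U_\ell$.

Delete from $U_\ell$, one at a time, vertices with fewer than $r$ remaining neighbors. If $Y$ is the set of all deleted vertices, then $U_\ell\setminus Y\subset S$.
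Each vertex of $Y$ has at most $r-1$ neighbors deleted after it. Each vertex of $Y\cap U_{\ell+1}$ has at least $r+1$ neighbors deleted before it.
Counting the links inside $Y$ gives $(r+1)|Y\cap U_{\ell+1}|\le(r-1)|Y|$, and so $|Y|\le r\,|U_\ell\setminus U_{\ell+1}|$.
For any $M$, the probability that $o$ is within distance $L$ of $Y$ is at most $M\,\E|Y|/n$ plus the probability that its ball of radius $2L$ has more than $M$ vertices.
Letting $n$, then $\ell$, then $M$ tend to infinity proves the first claim.

A non-root vertex is frozen with probability $\lim q_\ell$, where $q_0=\rho_0$ and $q_{\ell+1}=\rho_0\,\E Q_{2r}(Z,q_\ell)$.
Choose $k$ with $kT(k)\ge8r/\rho_0$. Since $Q_{2r}(k,4r/k)\ge1/2$, induction gives $q_\ell\ge\rho_0T(k)/2\ge4r/k$.
The claim for the root follows because $D$ is unbounded. $\blacksquare$

\subsection{Decay under imitation}

Sooner or later, a fluctuation removes almost all cooperation from a given ball. After that, cooperation can only return through a two-step bootstrap process.

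\medskip

{\bf Lemma 3.}
There is $\kappa>0$, depending only on $P$ and $\rho_0$, with the following property. If $r>d$, there are $w,a,b\in[0,1]$ satisfying
\begin{equation}\label{eq.upper}
\kappa w\le\E Q_{r-1}(Z,w),\qquad b\le w+g(a),\qquad a\le w+\E\big[u_a(Z)\,Q_{r-1}(Z,b)\big],
\end{equation}
such that, for every imitation rule and every $k$,
\begin{equation}\label{eq.upper2}
\lim_{t_0\to\infty}\limsup_{n\to\infty}\Prob\big(k_o=k,\ x_o(t)=1\text{ for some }t\ge t_0\big)\le P(k)\,u_a(k).
\end{equation}
In particular $\rho^+\le\bar k\,a$.

\medskip

{\em Proof.}
\emph{Step 1: Removable vertices.}
Call a vertex \emph{stubborn} if it defects initially and all its neighbors have degree less than $r$. These neighbors never have a positive payoff, so a stubborn vertex never cooperates.
A non-root vertex of $\mathcal T$ is \emph{removable at stage $0$} if it has a stubborn child.
It is \emph{removable at stage $\ell+1$} if at least one of its children, and all but at most $r-2$ of them, are removable at stages up to $\ell$.
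Removability depends only on the subtree of the vertex and its initial actions. Let $w$ be the probability that a vertex is not removable at any stage.

Suppose that a vertex, its first child, and the children of that child all have degree $d$, and that the child defects initially. Then the vertex is removable. Hence $1-w\ge\kappa_0:=(1-\rho_0)\Prob(Z=d-1)^{d+1}$.
If a vertex is not removable, then either all its children or at least $r-1$ of them are not removable. Thus $w\le\E w^Z+\E Q_{r-1}(Z,w)$.
Since $Z\ge1$, we have $\E w^Z\le w-T(2)\,w(1-w)$. The first inequality in (\ref{eq.upper}) follows with $\kappa=\kappa_0T(2)$.

\emph{Step 2: Clearing a ball.}
Fix $L\ge1$. Let $\Omega$ consist of the removable vertices at depth at most $L$, the descendants used to establish their removability, and the root if all its children are removable.
This set is almost surely finite. So, with probability tending to one, $\mathcal G_n$ agrees with $\mathcal T$ up to depth $L+1$ and within distance $3$ of $\Omega$.
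Order $\Omega$ by earliest stage, with the root last. Let $M$ bound the degrees of the vertices of $\Omega$ and of their neighbors.

Consider the following event in a unit time interval. No vertex of $\Omega$ receives an up mark of height below $f(M)$, and the vertices of $\Omega$ receive, in the chosen order, down marks of height below $f(1-(r-1)/\theta)/M$.
At its turn, each vertex has a defecting child and at most $r-1$ cooperating neighbors. It therefore defects until the end of the interval.
Given the tree and the initial actions, this event has positive probability and is independent over disjoint intervals.
Hence there is an almost surely finite time $\sigma$, determined by $\mathcal T$, its initial actions and its marks, at which all of $\Omega$ defects.

\emph{Step 3: How cooperation returns.}
We assign labels A and B from depth $L$ up to depth $1$. Vertices at depth $L$, and vertices that are not removable, receive both labels.
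Any other vertex receives B if it has a child labeled A. It also receives A if, in addition, at least $r$ of its children are labeled B.

Let $\tau_v$ be the first time $t\ge\sigma$ at which $v$ cooperates, and $\tau_v^+\ge\tau_v$ the first such time at which its payoff is positive. Let $v'$ be the parent of $v$. We claim that
\begin{equation}
\tau_v<\infty\ \text{ and }\ \tau_v\le\tau^+_{v'}\ \Longrightarrow\ v\text{ has label B},\qquad\qquad
\tau_v^+<\tau_{v'}\ \Longrightarrow\ v\text{ has label A}.
\end{equation}
We argue by induction from depth $L$. Only a removable $v$ at depth less than $L$ needs checking, and then $\tau_v>\sigma$.
Under the first hypothesis, $v$ copies at time $\tau_v$ a neighbor $j$ with $\tau_j^+<\tau_v$. This neighbor cannot be $v'$, so it is a child, and it has label A.
The second hypothesis implies the first. Moreover, at time $\tau_v^+$ at least $r$ neighbors of $v$ cooperate and $v'$ is not among them. They are children $j$ with $\tau_j\le\tau_v^+$, so they have label B. This proves the claim.

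If no child of $o$ has label A, then $o\in\Omega$. In that case $\tau_o=\infty$, because otherwise $o$ would copy a child $j$ with $\tau_j^+<\tau_o$.

\emph{Step 4: The recursion.}
Let $a_\ell\le b_\ell$ be the probabilities of the labels A and B at depth $L-\ell$. They do not depend on $L$, and they decrease with $\ell$ because the labeling is monotone. Clearly $b_{\ell+1}\le w+g(a_\ell)$.
Condition on which child is the first to have label A. The other children then have label B independently, each with probability at most $b_\ell$. Therefore $a_{\ell+1}\le w+\E[u_{a_\ell}(Z)Q_{r-1}(Z,b_\ell)]$.
The limits $a$ and $b$ satisfy (\ref{eq.upper}). By Step 3, (\ref{eq.upper2}) holds with $a_{L-1}$ in place of $a$, and we let $L\to\infty$. $\blacksquare$

\subsection{Regeneration under imitation}

Conversely, a hub of degree $K$ that is followed by its neighbors keeps cooperating for a time exponential in $K$. If it is won back much faster than that, it cooperates almost all the time.

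To exploit this we use auxiliary processes on subtrees.
For a non-root vertex $v$, let $\xi^{v,L}$ be the imitation process on $v$ and its first $L$ generations of descendants. It uses the true degrees $k_i$ and the given marks. The frozen vertices in this set are held at $1$, and all vertices outside it are held at $0$.
We consider two initial conditions: the \emph{random start}, given by the initial actions, and the \emph{frozen start}, in which only frozen vertices cooperate.
The process $\xi^{v,L}$ increases with $L$. We say that an increasing property holds in $\xi^v$ if it holds in $\xi^{v,L}$ for all large $L$.
Then $\xi^v$ dominates $\xi^j$ for each descendant $j$, and the processes of different children of $v$ are independent and identically distributed.

Let $Z_v$ be the number of children of $v$, and put $c_1=\frac12\Prob(Z=d-1)(1-e^{-1/d})e^{-2}$. For integer $t$ we use two notions.
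\begin{itemize}
\item The vertex $v$ is a \emph{leader} at time $t$ if, in $\xi^v$, it cooperates at that time together with at least $2r$ children. The probability of this is $y(t)$. Frozen vertices are always leaders.
\item The vertex $v$ is \emph{$K$-strong} at time $t$ if $Z_v\ge K$ and, in $\xi^v$, it cooperates and has at least $c_1K$ cooperating children throughout $[t,t+2]$. The probability of this is $z_K(t)$.
\end{itemize}
Both probabilities include the average over the tree.

\medskip

{\bf Lemma 4.}
There are $C_1,c_2>0$, depending only on $P$ and $\rho_0$, such that the following holds for every imitation rule. Suppose that
\begin{equation}\label{eq.adm}
\Delta\ge2,\qquad K\ge C_1\,r\log(r\Delta),
\end{equation}
and let $W=\lceil e^{c_1K/8}\rceil$. Then $c_1K\ge2r$, so that $y(t)\ge z_K(t)$, and:

(i) With the random start, $z_K(t)\ge\rho_0T(K)/2$ for $1\le t\le2W$.

(ii) With either start, if $t\ge2W$ and $y(t-2i)\ge a$ for $i=1,\dots,W$, then
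\begin{equation}\label{eq.Psi}
z_K(t)\ge\Psi(a):=\E\Big[\mathbf 1_{\{Z\ge K\}}\,u_a(Z)\,Q_{r+1}\big(Z,\,g(a)-T(\Delta)\big)\Big]-T(\Delta)-e^{-c_2K}.
\end{equation}
Here $Q_{r+1}(k,b)=0$ for $b<0$.

\medskip

{\em Proof.}
We work in $\xi^v$, on the event $Z_v\ge K$, and take $C_1$ as large as needed.

\emph{Step 1: Persistence.}
Say that $v$ \emph{holds slot $s$} if, throughout $[s,s+1]$, it cooperates and has at least $2r$ cooperating children. Its payoff is then at least $c$, so every up mark from $v$ of height below $f(1)=1$ is effective.
Call the children of degree $d$ \emph{followers}.
Let $E_s$ be the event that at least $c_1K$ followers receive such a mark in $[s,s+1]$ and no down mark in $[s,s+2]$.
Each child qualifies independently with probability $2c_1$. By Chernoff's bound,
\begin{equation}\label{eq.Es}
\Prob(E_s^c\mid Z_v)\le e^{-c_1K/4}.
\end{equation}
If $v$ holds slot $s$ and $E_s$ occurs, these followers cooperate throughout $[s+1,s+2]$, and hence so does $v$. In particular, $v$ holds slot $s+1$.
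Thus, if $v$ holds a slot $s\le t-1$ and $E_s,\dots,E_t$ occur, then $v$ is $K$-strong at time $t$.

With the random start, $v$ holds slot $0$ if it cooperates initially and $2r$ initially cooperating children receive no down mark in $[0,1]$.
Given $Z_v\ge K$ and $x_v(0)=1$, this has probability at least $3/4$, and so does $E_0\cap\dots\cap E_{2W}$. This proves (i).

\emph{Step 2: Ignition.}
A child of $v$ is a \emph{relay} at time $s$ if it is a leader, or if it has fewer than $\Delta$ children and one of them is a leader.
Say that $v$ is \emph{ready} at time $s$ if $K\le Z_v<\Delta$ and its children include at least one leader, at least $r+1$ relays, and at least $2r$ followers.
Readiness is determined by the tree, the initial actions, and the marks up to time $s$.

Suppose that $v$ is ready. Choose a leader child, $r+1$ relays, and $2r$ followers; these choices may overlap. For each chosen relay that is not a leader, choose a leader child of it. For each leader chosen so far, choose $2r$ children that cooperate at time $s$.
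We say that \emph{ignition} occurs at $s$ if the following three conditions hold.
\begin{itemize}
\item Neither $v$ nor any chosen vertex receives a down mark in $[s,s+1/r]$, and the chosen followers receive none in $[s,s+2]$.
\item During $[s,s+1/(2r)]$, the vertex $v$ and each chosen relay that is not a leader receive an up mark of height below $1$ from their chosen leader child.
\item During $[s+1/(2r),s+1/r]$, each chosen follower receives an up mark of height below $1/r$ from $v$.
\end{itemize}
The chosen leaders then have payoff at least $c$ until time $s+1/r$. So $v$ and $r+1$ of its children cooperate throughout $[s+1/(2r),s+1/r]$.
In this interval $f(m_v/\theta-1)\ge f(1/r)\ge1/r$, so the chosen followers copy $v$. They cooperate until time $s+2$, and therefore $v$ holds slot $s+1$.

The first condition concerns $O(r^2)$ vertices for a time $1/r$ and $2r$ vertices for a time $2$, so it has probability $e^{-O(r)}$.
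The other two involve at most $3r+2$ distinct processes of up marks. Each produces the required mark with probability at least $1-\exp[-1/(2r^2(\Delta+d))]$.
Given the past, ignition thus has probability at least $(r\Delta)^{-Cr}$, where $C$ depends only on $d$. By (\ref{eq.adm}), this is at least $W^{-1/4}$.

\emph{Step 3: Many attempts.}
Let $s=t-2i$ with $1\le i\le W$. A child is a leader at time $s$ with probability at least $a$, and a relay with probability at least $g(a)-T(\Delta)$.
Give each child the value $2$ if it is a leader, $1$ if it is any other relay, and $0$ otherwise. These values are independent.
Having a leader and having $r+1$ relays are increasing events in them, so they are positively correlated by Harris' inequality \cite{harris}.
Using (\ref{eq.Es}) to control the number of followers, we get
\begin{equation}\label{eq.ready}
\Prob(v\text{ is ready at }s)\ge\E\Big[\mathbf 1_{\{Z\ge K\}}u_a(Z)Q_{r+1}\big(Z,g(a)-T(\Delta)\big)\Big]-T(\Delta)-e^{-c_1K/4}.
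\end{equation}
Let $N\le W$ be the number of these times at which $v$ is ready. Then $\Prob(N\ge\sqrt W)\ge\E N/W-W^{-1/2}$, and $\E N/W$ is at least the right side of (\ref{eq.ready}).
The attempts use marks in disjoint time intervals. Hence the probability that $N\ge\sqrt W$ and no ignition occurs is at most $(1-W^{-1/4})^{\sqrt W}\le\exp(-W^{1/4})$.
If an ignition occurs, and so do $E_{t-2W+1},\dots,E_t$, then $v$ is $K$-strong at time $t$ by Step 1.
The total error is at most $(2W+1)e^{-c_1K/4}+W^{-1/2}+\exp(-W^{1/4})\le e^{-c_2K}$, with $c_2=c_1/20$. $\blacksquare$

\medskip

We now return to the network. Let $\chi(\phi)=\phi\,(1-e^{-\phi-1})/(\phi+1)$. This function increases from $0$ to $1$.

\medskip

{\bf Lemma 5.}
Let $c_1K\ge2r$ and let $t$ be an integer. If $z_K$ refers to the random start, then for every $k$ and every $t'\in[t+1,t+2]$,
\begin{equation}\label{eq.transfer}
\liminf_{n\to\infty}\Prob\big(k_o=k,\ x_o(t')=1,\ o\text{ has a neighbor of degree}>K\big)\ge P(k)\,u_{z_K(t)}(k)\;\chi\Big(\frac{f(c_1K/\theta-1)}{k}\Big).
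\end{equation}
If $z_K$ refers to the frozen start, the same holds with $\liminf_n\inf_{t'\ge t+1}$ on the left.

\medskip

{\em Proof.}
Fix $L$. By Lemma 2 and monotonicity, with probability tending to one, the true process dominates $\xi^{v,L}$ for every child $v$ of $o$.
Given $k_o=k$, the probability that some child $v$ is $K$-strong at time $t$ in $\xi^{v,L}$ tends to $u_{z_K(t)}(k)$ as $L\to\infty$.
For such a $v$, consider the down marks of $o$ and its up marks from $v$ of height below $f(c_1K/\theta-1)$. These are independent of the auxiliary processes.
If the last of them in $[t'-1,t']$ is an up mark, then $x_o(t')=1$. This event has the probability given by $\chi$ in (\ref{eq.transfer}).

For the frozen start, all members of $S$ cooperate at time $t'-t-1$. We start the auxiliary processes at that time and argue in the same way. The error terms do not depend on $t'$. $\blacksquare$

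\medskip

For the random start, Lemma 4 and induction on $t$ show that $z_K(t)\ge a$ for all $t\ge1$, provided that $\rho_0T(K)/2\ge a$ and $\Psi(a)\ge a$. Lemma 5 with $k=d$ then gives the following test, valid whenever (\ref{eq.adm}) holds:
\begin{equation}\label{eq.test}
\rho_0T(K)/2\ge a\quad\text{and}\quad\Psi(a)\ge a\qquad\Longrightarrow\qquad\rho^-\ge P(d)\,\chi(1/d)\,a .
\end{equation}

\section{General degree distributions}\label{sec:general}

\subsection{Imitation}

{\bf Proposition 1.}
For every imitation rule and every $\rho_0\in(0,1)$, the threshold vanishes if and only if condition (\ref{eq.I}) holds. If it fails, then $\rho^+(\alpha)=0$ for all sufficiently small $\alpha$.

\medskip

{\em Proof.}
Suppose first that $\sup_kkT(k)=\infty$. The threshold vanishes by Lemma 2.
Given $R$, choose $k$ with $kT(k)\ge8R$ and put $a=2R/k$. Both factors in $H_R(a)$ are at least $1/2$ when $Z\ge k$. So $H_R(a)\ge T(k)/4\ge a$, and (\ref{eq.I}) holds.
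From now on we assume that $T(k)\le C/k$.

\emph{Necessity.}
By Lemma 1, the first inequality in (\ref{eq.upper}) gives $\kappa w\le Cw/(r-3)$. So $w=0$ for large $r$, and Lemma 3 reduces to
\begin{equation}\label{eq.w0}
\rho^+\le\bar k\,a,\qquad a\le H_{r-1}(a).
\end{equation}
The function $H_R$ decreases with $R$. If (\ref{eq.I}) fails, we thus have $a=0$ for all large $r$.

\emph{Sufficiency.}
Fix $\alpha$, and hence $r$. For each $R$ take $a=a_R>0$ with $H_R(a)\ge a$. We let $R\to\infty$, so that $a\le T(R)\to0$.
The inequality $H_R(a)\ge a$ may hold with no margin. We create one by applying the test (\ref{eq.test}) at a smaller value $\lambda a$.

Put $K=a^{-1/2}$, $\Delta=a^{-4}$ and $b=g(a)$. Condition (\ref{eq.adm}) holds for large $R$. Define
\[
\psi(k)=\mathbf 1_{\{k\ge K\}}Q_R(k,b),\qquad h=\E[u_a(Z)\psi(Z)].
\]
By (\ref{eq.g}), $Kb\le a^{1/3}$ for large $R$. Degrees below $K$ then contribute at most $(Kb)^R\le a^4$ to $H_R(a)$. Hence
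\begin{equation}\label{eq.h}
a-a^4\le h\le\E\psi(Z)\le T(K).
\end{equation}

Let $\rho_0/4\le\lambda<1$. By concavity, and since $T(\Delta)\le Ca^4\le ab$, we have $g(\lambda a)-T(\Delta)\ge(\lambda-a)b$.
Retaining each success of a $\Bin(k,b)$ variable with probability $\lambda-a$ shows that
\[
Q_{r+1}\big(k,g(\lambda a)-T(\Delta)\big)\ge q\,Q_R(k,b),\qquad q:=Q_{r+1}(R,\lambda-a).
\]
Similarly, retaining each success of a $\Bin(k,a)$ variable with probability $\lambda$ gives, for $k\ge2$,
\[
u_{\lambda a}(k)\ge\lambda u_a(k)+\lambda(1-\lambda)Q_2(k,a)\ge\lambda u_a(k)+\lambda(1-\lambda)\,u_a(k)^2/9 .
\]
For the last step, split the trials into two groups of size at least $k/3$. Each group contains a success with probability at least $u_a(k)/3$.
By the Cauchy--Schwarz inequality, $\E[u_a(Z)^2\psi(Z)]\ge h^2/T(K)$. Combining these bounds,
\begin{equation}\label{eq.margin}
\Psi(\lambda a)\ge q\,\lambda h\left(1+\frac{(1-\lambda)h}{9\,T(K)}\right)-O(a^4).
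\end{equation}
There are two cases.
\begin{itemize}
\item If $\rho_0T(K)/2\ge a$, take $\lambda=1-a$. Then $q\ge Q_{r+1}(r+3,1-2a)=1-O(a^3)$, and the bracket in (\ref{eq.margin}) is at least $1+a^2/10$. So $\Psi(\lambda a)\ge\lambda a+a^3/10-O(a^4)$.
\item Otherwise take $\lambda=\rho_0/4$. By (\ref{eq.h}), $T(K)\ge h\ge a/2$, so $\rho_0T(K)/2\ge\lambda a$. Also $h/T(K)\ge\rho_0/4$, so the bracket is at least $1+\rho_0/48$. Finally, $q\to1$ as $R\to\infty$.
\end{itemize}
In both cases $\lambda a$ passes the test (\ref{eq.test}) for large $R$. Therefore $\rho^-(\alpha)>0$. $\blacksquare$

\bigskip

The next result locates the boundary drawn by condition (\ref{eq.I}).

\medskip

{\bf Proposition 2.}
Condition (\ref{eq.I}) fails if $P$ has a finite second moment. It also fails if $\limsup_kkT(k)\log\log k<1$. It holds if $\liminf_kkT(k)\log\log k>1$.

\medskip

{\em Proof.}
A finite second moment means $\E Z<\infty$. Then $H_R(a)\le a\,\E[Z\mathbf 1_{\{Z\ge R\}}]<a$ for large $R$ and all $a>0$.

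For the other two claims let $a\to0$ and put $\ell=\log(1/a)$.
Suppose that $T(k)\le\Lambda/(k\log\log k)$ for large $k$, with $\Lambda<1$. Put $k_1=1/(a\ell)$, so that $g(a)=O(1/k_1)$.
The values $Z\le k_1$ contribute to $H_1(a)$ at most
\[
a\,g(a)\,\E[Z^2\mathbf 1_{\{Z\le k_1\}}]\le a\,g(a)\sum_{k\le k_1}2kT(k)=o(a).
\]
The other values contribute at most
\[
\E\big[\min(1,aZ)\mathbf 1_{\{Z>k_1\}}\big]\le a\Big(k_1T(k_1)+\int_{k_1}^{1/a}T(x)\,dx\Big)\le(\Lambda+o(1))\,a .
\]
Hence $H_1(a)<a$ on some interval $(0,a_0)$. If $T(R)<a_0$, then $H_R(a)\le\min\{H_1(a),T(R)\}<a$ for all $a>0$.

Now suppose that $T(k)\ge\Lambda/(k\log\log k)$ for large $k$, with $\Lambda>1$. The series for $g$ shows that $g(a)$ is at least a constant times $a\ell/\log\ell$.
Put $k_1=(\log\ell)^2/(a\ell)$ and $k_2=1/(a\log\ell)$.
For fixed $R$, uniformly in $k\ge k_1$, we have $Q_R(k,g(a))\to1$ and $u_a(k)\ge(1-o(1))\,a\min(k,k_2)$. Therefore
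\[
H_R(a)\ge(1-o(1))\,a\int_{k_1}^{k_2}T(x)\,dx\ge(\Lambda-o(1))\,a. \qquad\blacksquare
\]

\medskip

{\bf Remark 1.}
If $P(k)\sim\Lambda\bar k/(k^3\log\log k)$, then $kT(k)\log\log k\to\Lambda$. The second moment diverges for every $\Lambda>0$. Yet the threshold vanishes for $\Lambda>1$ and does not for $\Lambda<1$.
For power laws, it vanishes exactly when $\gamma\le3$.

\medskip

{\bf Remark 2.}
The assumption $d\ge2$ excludes a trivial mechanism. A cooperator with $r$ cooperating neighbors of degree one never switches, and neither do they.
So if $P(1)>0$ and the degrees are unbounded, imitation keeps a positive density of cooperators for every $\alpha$.

\subsection{Best response}

{\bf Proposition 3.}
Under BR, the threshold vanishes if and only if $\sup_kkT(k)=\infty$. Otherwise, for all sufficiently small $\alpha$, we have $\rho^+(\alpha)=0$ and the $r$-core of $\mathcal G_n$ has expected size $o(n)$.

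\medskip

{\em Proof.}
Sufficiency follows from Lemma 2. For the converse we use the usual peeling argument for cores \cite{dgm,janson}.
Let $V_0$ contain all players, and let $V_{\ell+1}$ consist of the members of $V_\ell$ with at least $r$ neighbors in $V_\ell$. Each $V_\ell$ contains the $r$-core.
By induction on $\ell$, a player outside $V_\ell$ defects forever after a finite time that depends only on the structure and revision times of her ball of radius $\ell$.
On $\mathcal T$, a non-root vertex in $V_{\ell+1}$ has at least $r-1$ children in $V_\ell$, and the root needs $r$. Letting $\ell\to\infty$ gives
\begin{equation}\label{eq.BRup}
\lim_{t_0\to\infty}\limsup_{n\to\infty}\sup_{t\ge t_0}\rho_n(t)\le\E Q_r(D,w),\qquad w=\E Q_{r-1}(Z,w),
\end{equation}
where $w$ is the largest solution. The same bound holds for the limiting density of the $r$-core. If $T(k)\le C/k$, Lemma 1 gives $w=0$ for $r>C+3$. $\blacksquare$

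\section{Scale-free networks}\label{sec:sf}

Let $P(k)\sim Ak^{-\gamma}$ with $2<\gamma\le3$. Then
\begin{equation}
T(k)\sim Bk^{-\beta},\qquad\beta=\gamma-2,\qquad B=\frac{A}{\beta\bar k}.
\end{equation}
In this section, asymptotic notation refers to $\alpha\to0$, so that $r\sim\theta\to\infty$.

\subsection{Imitation}

{\bf Proposition 4.}
Let $2<\gamma<3$ and define
\begin{equation}\label{eq.kI}
k_I=\left(\frac{c}{\alpha\,\Gamma(1-\beta)\,B^{1+\beta}}\right)^{1/(1-\beta^2)}.
\end{equation}
For every $\rho_0\in(0,1)$, PI selects the set $\mathcal F$ of players who have a neighbor of degree at least $k_I$. So does any imitation rule with unbounded $f$. In particular,
\begin{equation}\label{eq.rhoI}
\rho^\pm(\alpha)\sim\frac{A}{\gamma-2}\,k_I^{2-\gamma}\ \propto\ \alpha^{(\gamma-2)/[(\gamma-1)(3-\gamma)]}.
\end{equation}
For imitation rules with bounded $f$, (\ref{eq.rhoI}) holds up to constant factors.

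\medskip

{\em Proof.}
Put $a_*=Bk_I^{-\beta}$, which is of order $r^{-\beta/(1-\beta^2)}$. The limiting density of $\mathcal F$ is $\E\,u_{T(k_I-1)}(D)\sim\bar ka_*$, which is the expression in (\ref{eq.rhoI}).
Definition (\ref{eq.kI}) says that $k_I\,B\,\Gamma(1-\beta)\,a_*^\beta=\theta$. So (\ref{eq.g}) gives, when $a\to0$ and $r\to\infty$,
\begin{equation}\label{eq.scale}
\frac{r}{g(a)}\sim k_I\Big(\frac{a_*}{a}\Big)^{\beta},\qquad\qquad B\Big(\frac{g(a)}{r}\Big)^\beta\sim a_*\Big(\frac a{a_*}\Big)^{\beta^2}.
\end{equation}

\emph{Upper bound.}
Take $w,a,b$ from Lemma 3. Lemma 1 gives $w=O(r^{-\beta/(1-\beta)})=o(a_*)$. Also $a\le w+T(r-1)\to0$.
If $a\ge a_*$, then $w=o(a)$ and $b\le(1+o(1))g(a)$. By (\ref{eq.upper}), Lemma 1 and (\ref{eq.scale}), we then have $a\le(1+o(1))\,a_*(a/a_*)^{\beta^2}$.
Since $\beta^2<1$, it follows that in all cases
\begin{equation}\label{eq.aup}
a\le(1+o(1))\,a_*.
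\end{equation}
By (\ref{eq.upper2}), the density of cooperators is at most $(1+o(1))\bar ka_*$, uniformly over late times.

\emph{Lower bound.}
Use the frozen start and let $y_\infty=\liminf_ty(t)$. This is positive by Lemma 2. Fix a small $\eta>0$.
For any $0<a\le a_*$ with $a<y_\infty$, put
\[
K=\max\Big\{\frac{(1+\eta)\,r}{g(a)},\ \frac{\log(1/a)}{a}\Big\},\qquad\Delta=a^{-2/\beta}.
\]
The following estimates are uniform in $a$. The ratio $K/r$ is at least of order $a^{-\beta}$, while $\log(r\Delta)=O(\log(1/a))$. So (\ref{eq.adm}) holds for large $r$.
The terms $T(\Delta)$ and $e^{-c_2K}$ are $o(a)$. For $k\ge K$ we have $u_a(k)\ge1-a$, and $Q_{r+1}(k,g(a)-T(\Delta))\to1$ by Chebyshev's inequality. Lemma 4(ii) therefore gives
\begin{equation}\label{eq.zlow}
y_\infty\ge\liminf_{t\to\infty}z_K(t)\ge(1-o(1))\,T(K)-o(a).
\end{equation}
Since $\beta<1$, we have $T(a^{-1}\log(1/a))\ge2a$ for small $a$. With (\ref{eq.scale}) we obtain
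\[
y_\infty\ge(1-o(1))\min\Big\{(1+\eta)^{-\beta}a_*(a/a_*)^{\beta^2},\ 2a\Big\}.
\]
If $y_\infty\le a_*$, we let $a\uparrow y_\infty$ and find $y_\infty\ge(1-o(1))(1+\eta)^{-\beta/(1-\beta^2)}a_*$. As $\eta$ is arbitrary, $y_\infty\ge(1-o(1))\,a_*$ in all cases.

We may now apply (\ref{eq.zlow}) with $a=(1-\eta)a_*$.
Because $k_I$ is of order $a_*^{-1/\beta}$, the first term in the definition of $K$ dominates, and $K\sim(1+\eta)(1-\eta)^{-\beta}k_I$.
For small $\alpha$ we thus have $K\ge k_I$, and $z_K(t)\ge(1-2\eta)a_*$ for some $t$.

Note that $K/\theta\to\infty$. If $f$ is unbounded, the factor $\chi$ in Lemma 5 tends to one for each fixed $k$.
Summing (\ref{eq.transfer}) over $k\le M$ gives
\[
\liminf_{n\to\infty}\ \inf_{t'\ge t+1}\frac{\E|\mathcal C(t')\cap\mathcal F|}{n}\ge(1-2\eta-o(1))\,a_*\sum_{k\le M}kP(k).
\]
Here $\eta$ and $M$ are arbitrary, and $|\mathcal C\triangle\mathcal F|=|\mathcal C|+|\mathcal F|-2|\mathcal C\cap\mathcal F|$. Together with the upper bound, this proves (\ref{eq.select}).
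If $f$ is bounded, the term $k=d$ alone gives a lower bound of order $a_*$. $\blacksquare$

\medskip

{\bf Remark 3.}
The members of $\mathcal F$ with degree at least $\theta$ have density at most $T(k_I-1)\,\E[D\mathbf 1_{\{D\ge\theta\}}]=o(a_*)$.
So, under PI, all but a vanishing fraction of the cooperators have degree below $c/\alpha$. For these players, cooperation is strictly dominated.

\bigskip

{\bf Proposition 5.}
Let $\gamma=3$, and let $x_*>0$ be the unique solution of
\begin{equation}
J(x):=B\int_x^\infty\frac{1-e^{-u}}{u^2}\,du=1 .
\end{equation}
For every imitation rule and every $\rho_0\in(0,1)$,
\begin{equation}
\rho^\pm(\alpha)=\exp\left[-(1+o(1))\,\frac{c}{B\,x_*\,\alpha}\right].
\end{equation}

\medskip

{\em Proof.}
The function $J$ decreases from $\infty$ to $0$. Since $T(k)\sim B/k$, for fixed $x>0$ we have
\begin{equation}\label{eq.J}
\E\big[u_a(Z)\mathbf 1_{\{Z\ge x/a\}}\big]\sim J(x)\,a\qquad\text{as }a\to0 .
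\end{equation}

\emph{Upper bound.}
Take $a$ from (\ref{eq.w0}), so that $a\le T(r-1)\to0$. Fix $x>x'>x_*$, and suppose that $a\ge e^{-r/(Bx)}$ along a sequence $r\to\infty$.
For $k<x'/a$, (\ref{eq.g}) gives $kg(a)\le(x'/x+o(1))\,r$. By Chernoff's bound, $Q_{r-1}(k,g(a))\le e^{-\delta r}$ for some $\delta>0$.
These degrees contribute to $H_{r-1}(a)$ at most $a\,e^{-\delta r}\,\E[Z\mathbf 1_{\{Z<x'/a\}}]=O(a\,r\,e^{-\delta r})=o(a)$.
By (\ref{eq.J}), $H_{r-1}(a)\le(J(x')+o(1))\,a<a$, which contradicts (\ref{eq.w0}). Hence $\rho^+\le\bar k\,e^{-r/(Bx)}$ for large $r$.

\emph{Lower bound.}
Fix $x<x'<x_*$, and put $a=e^{-r/(Bx)}$, $K=a^{-1/2}$ and $\Delta=a^{-2}$. For large $r$, (\ref{eq.adm}) holds and $\rho_0T(K)/2\ge a$.
For $k\ge x'/a$ we have $k\,(g(a)-T(\Delta))\ge(x'/x-o(1))\,r$, so the factor $Q_{r+1}$ in (\ref{eq.Psi}) tends to one uniformly.
Hence $\Psi(a)\ge(J(x')-o(1))\,a\ge a$, and (\ref{eq.test}) gives $\rho^-\ge P(d)\chi(1/d)\,e^{-r/(Bx)}$.
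We conclude by letting $x\to x_*$ in both bounds. $\blacksquare$

\medskip

{\bf Remark 4.}
The peeling in Proposition 3 is the iterated elimination of strictly dominated actions. For $\gamma=3$ and small $\alpha$, it rules out cooperation for all but $o(n)$ players.
Imitation nevertheless keeps a positive fraction cooperating. The hubs keep lapsing and winning each other back through intermediaries, most of whom lose by cooperating.

\subsection{Best response}

{\bf Proposition 6.}
Let $2<\gamma<3$ and $k_B=[c/(\alpha B)]^{1/(1-\beta)}$. For every $\rho_0\in(0,1)$, BR selects the set of players of degree at least $k_B$. In particular,
\begin{equation}\label{eq.rhoB}
\rho^\pm(\alpha)\sim\frac{A}{\gamma-1}\,k_B^{1-\gamma}\ \propto\ \alpha^{(\gamma-1)/(3-\gamma)}.
\end{equation}
The density of the $r$-core has the same asymptotics.

\medskip

{\em Proof.}
Apply Lemma 1 to (\ref{eq.BRup}), first with $\nu=\beta$ and then with $\nu=\gamma-1$. This gives $w\le(1+o(1))\,\theta/k_B$ and $\E Q_r(D,w)\le(1+o(1))\,\Prob(D\ge k_B)$.

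Conversely, call a non-root vertex \emph{secure} at stage $0$ if it is frozen. Call it secure at stage $\ell+1$ if at least $r+1$ of its children are secure at stages up to $\ell$.
By Lemma 2 and induction, with probability tending to one, the secure children of $o$ cooperate forever after a finite time that does not depend on $n$.
The probability $z$ of being secure at some stage is positive and satisfies $z\ge\E Q_{r+1}(Z,z)$. So $z\ge(1-o(1))\,\theta/k_B$ by Lemma 1.
For fixed $\eta>0$, a root of degree at least $(1+\eta)k_B$ therefore has $r+1$ secure children with probability $1-o(1)$. It then belongs to the $r$-core and eventually cooperates forever.
Since $\eta$ is arbitrary, this matches the upper bound and proves the selection. $\blacksquare$

\medskip

{\bf Remark 5.}
We have $\alpha\,k_BT(k_B)\sim c$. To leading order, this is the degree threshold of the Bayes--Nash equilibrium of \cite{galeotti}. Thus BR reproduces that refinement as $\alpha\to0$.
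PI makes an equally sharp prediction, but a different one. The ratio of (\ref{eq.rhoI}) to (\ref{eq.rhoB}) diverges, so the state selected by PI is far from every Nash equilibrium.

\section{Analysis of global welfare}\label{sec:welfare}

In a Nash equilibrium no payoff is negative, because defection guarantees zero. The additional cooperation produced by imitation does worse than this.

Let $2<\gamma<3$ and consider PI, in the limits of (\ref{eq.select}). The average payoff is $\langle\pi\rangle=\alpha\,\E[x_om_o]-c\,\E x_o$.
The variables $k_o$ are uniformly integrable, since $\E k_o\to\bar k$. By (\ref{eq.upper2}), (\ref{eq.scale}) and (\ref{eq.aup}), the first term is therefore at most
\begin{equation}
\alpha\sum_kkP(k)\,u_a(k)\le\alpha\bar k\,\big(a+g(a)\big)=O(1/k_I)=o(k_I^{-\beta}).
\end{equation}
With Proposition 4 we obtain, as $\alpha\to0$,
\begin{equation}
\langle\pi\rangle\sim-\,\frac{cA}{\gamma-2}\,k_I^{2-\gamma}<0 .
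\end{equation}
The gains of the hubs are negligible compared with the costs paid by their imitators. The population does worse than in any Nash equilibrium, including full defection.

\section{Comparison with mean field theory and numerical simulations}\label{sec:simu}

For BR on scale-free networks with $2<\gamma<3$, Proposition 6 confirms the degree threshold found by HMF in \cite{cimini}.
For PI, HMF correctly predicts a vanishing threshold for power laws with $\gamma\le3$. Its second moment criterion is not valid in general (Remark 1), and its prediction of full cooperation fails at small $\alpha$ (Propositions 4 and 5).
On a static network, a player of low degree may copy a hub, but she cannot pass cooperation on, because her own payoff is negative.

The simulations of \cite{ccs} use $\gamma=2.5$ and minimum degree $3$. Under PI they show a continuous onset of cooperation, at a value of $\alpha$ that decreases with the size of the network, and final states that are not Nash equilibria.
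Proposition 4 agrees with these observations. For this value of $\gamma$, the density scales as $\alpha^{2/3}$ under PI and as $\alpha^3$ under BR.

We have not run new simulations, and the exponent for PI will be hard to measure directly.
Take $\Delta=2$ and $K=\max\{C_1r\log(2r),\,(8/c_1)\log t\}$ in Lemma 4(i). Lemma 5 then gives, for all $t\ge2$,
\begin{equation}
\liminf_{n\to\infty}\rho_n(t)\ge\tfrac12\,\rho_0\,P(d)\,\chi(1/d)\,T(K).
\end{equation}
For $2<\gamma<3$, the density therefore exceeds its long-run value by a diverging factor as long as $\log t=o(k_I)$.
For $\gamma>3$ and small $\alpha$, the density tends to zero, but no faster than a constant times $(\log t)^{2-\gamma}$. In a simulation, this slow decay could be mistaken for a stationary state.

\section{Conclusion}\label{sec:end}

For uncorrelated networks with finite mean degree, we have determined when asynchronous imitation sustains cooperation at arbitrarily small incentives in the coordination game.
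The condition is the same for all initial densities in $(0,1)$ and all the imitation rules considered.
On scale-free networks with $2<\gamma<3$, both PI and BR select an essentially unique state as the incentive vanishes.
BR selects the hubs, as equilibrium theory suggests. PI selects the neighbors of a larger class of hubs, in a state with more cooperation and lower welfare than any Nash equilibrium.
On these networks, imitation is therefore not a refinement of Nash equilibrium even for strategic complements.

Several questions remain open. We have not computed the density at fixed $\alpha$, nor the lifetime of cooperation on a finite network with $\gamma=3$.
Our proofs do not cover synchronous updating, mistakes, degree correlations or clustering.
Clustering seems especially relevant, because it lets the imitators of a single hub support one another.

\end{document}
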